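# Wiring the Hatchling: The Trade-off between Hubs and Edges in Circuits for Generic Low-Rank Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dragon Hatchling architecture (BDH) is trained with rank-$d$ interaction matrices on $n$ neurons, and then interpreted as a network communicating over wires. The known translation with $O(nd)$ edges uses hubs of degree up to $n$. Subdividing the hubs to degree $\Delta$ costs $O(dn^2/\Delta)$ edges. Parameter counting and connectivity give a lower bound of only $\Omega(nd+n^2/\Delta)$.

We close this gap for $\sqrt{nd}\le\Delta\le n$. For generic parameters, every exact circuit with one hidden layer, $m$ edges and $P$ input-output paths satisfies
$$P+(\sqrt{nd}+d)\,m\ \ge\ dn^2 .$$
Its wiring, width and weights are arbitrary. For a fixed number $\ell$ of hidden layers and $(nd)^{1/(\ell+1)}\le\Delta\le n^{1/\ell}$, the optimal number of edges is $\Theta(dn^2/\Delta^\ell)$. Away from the ends of this range the leading constant is $\ell+1$.

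For Gaussian parameters and a wiring fixed in advance, the lower bound persists at constant relative error, up to a factor $O(\log n)$. A wiring adapted to the parameters can save more. With one hidden layer, bounded path norm, and $\log^3 n\ll d\le\Delta\le n^{1-\Omega(1)}$, the best saving at constant relative error is a factor $\Theta(\log^2 n)$.

## 1 Introduction

A model defined by tensors and a model defined on a graph can compute the same function with very different demands on communication. When a language model is proposed as a model of neural tissue, it matters how many wires it needs and how many of them meet at one place.

Kosowski et al. (2025) propose such a model. Their tensor architecture, BDH-GPU, is built from blocks $z\mapsto(DEz)^+$ with $D\in\mathbb R^{n\times d}$, $E\in\mathbb R^{d\times n}$ and $d\ll n$. Their graph architecture, BDH, passes signals between $n$ neurons through a sparse hidden layer. The two are linked by their Claim 3, which expresses any product $DE$ by an excitatory and an inhibitory circuit with $O(nd)$ edges.

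This paper determines how local that link can be made.

### 1.1 Motivation

**Hubs.** In the construction of Kosowski et al., a hidden node may listen to all neurons and speak to all of them. The authors point this out in their Appendix C.3 and suggest splitting each hidden node into $a^2$ pieces. This divides hidden degrees by $a$ and multiplies the number of edges by $a$. At $a=\sqrt{n/d}$ all degrees are $O(\sqrt{nd})$, and there are $O(n\sqrt{nd})$ edges. They also note that further hidden layers reduce degrees. They give no lower bound for either remedy.

**Room for improvement.** Subdivision is redundant. It stores each of the $2nd$ parameters $a$ times, and joins every pair of neurons by $d$ paths, although one would suffice to connect them. At hidden degree $\Delta=n/d$ it uses $\Theta(nd^2)$ edges. Yet a network with $O(nd)$ edges and this degree can have enough weights to store $D$ and $E$, and enough paths to connect all pairs. Could overlapping neighborhoods and cancellation between excitation and inhibition recover the factor $d$?

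### 1.2 Intuition of results: counting parameters twice

Suppose first that the weights entering the hidden layer do not depend on $D$. Output neuron $i$ must then be able to produce any combination of the rows of $E$ by changing only its own incoming weights. So the hidden nodes it reads must store essentially all of $E$. This takes about $nd$ weights, each on a different path to $i$, and hence about $dn^2$ paths in total.

A general circuit escapes this argument by encoding $D$ in the weights entering the hidden layer. We therefore look at a small block $J$ of inputs. If far fewer than $nd$ edges leave $J$, they hold little information about a typical row of $D$. For such a row the argument goes through, restricted to $J$. It gives a useful bound when $|J|$ is much larger than the number of weights entering $i$.

If neurons have degree $k$, the two requirements are $|J|k\ll nd$ and $|J|\gg k$. They are compatible when $k\ll\sqrt{nd}$, which is exactly the range of the subdivision construction.

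### 1.3 Contribution of this work

**Exact circuits.** Section 2 shows that subdivision is optimal up to a constant factor throughout that range.

**Claim 1 (informal overview of results for exact circuits).** *Let $D,E$ be generic, and consider layered circuits computing $DE$ exactly.*

- *With a fixed number $\ell$ of hidden layers of degree at most $\Delta$, where $(nd)^{1/(\ell+1)}\le\Delta\le n^{1/\ell}$, the least number of edges is $\Theta(dn^2/\Delta^\ell)$ (Claim 4).*
- *For $d\le n^{1/\ell}$, the least possible maximum degree, over neurons and hidden nodes together, is $\Theta((nd)^{1/(\ell+1)})$ (Claim 5).*
- *For $d=o(n)$, every circuit with one hidden layer and $O(nd)$ edges contains $\Omega(d)$ hubs, each adjacent to $\Omega(n)$ inputs and $\Omega(n)$ outputs (Claim 6).*

**Approximate circuits.** Section 3 measures what is gained by allowing error.

**Claim 2 (informal overview of results for approximate circuits).** *Let $D,E$ be Gaussian, and allow constant relative error in Frobenius norm.*

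- *If the wiring is fixed before $D,E$ are drawn, and error is measured in expectation, the edge bound of Claim 1 drops by at most a factor $O(\log n)$. The weights may be arbitrarily large (Claim 7).*
- *If the wiring may depend on $D,E$, the optimum is $\Theta(dn^2/(\Delta\log^2 n))$ edges with probability at least $0.9$. This is for one hidden layer, path norm at most $\sqrt2\|DE\|_F$, and $\log^3n\ll d\le\Delta\le n^{1-\Omega(1)}$ (Claim 8).*

### 1.4 Notation

Throughout, $n\ge2$ and $1\le d\le n$. We write $X=D$, $Y=E^T$ and $M=DE=XY^T$. The rows of $X$ and $Y$ are $x_i,y_j\in\mathbb R^d$, so $M_{ij}=\langle x_i,y_j\rangle$. The submatrix of $F$ with rows $I$ and columns $J$ is $F[I,J]$, and $F_I$ consists of the rows in $I$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural, and $c,C$ are positive constants which may change between lines.

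The parameters are *generic* if their $2nd$ entries are algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density. They are *Gaussian* if the entries are independent $\mathcal N(0,1)$ variables.

## 2 Exact circuits: edges, degrees and paths

### 2.1 Formalism for linear circuits

**Definition 1 (wiring and circuit).** A *wiring* with $\ell\ge1$ hidden layers is a finite directed graph with layers $0,\dots,\ell+1$, in which each edge leads from one layer to the next. Layer $0$ (inputs) and layer $\ell+1$ (outputs) are copies of the neuron set $[n]$. It has *hidden degree at most $\Delta$* if all other nodes have in-degree and out-degree at most $\Delta$. We write $m$ for its number of edges and $P$ for its number of input-output paths.

A *circuit* is a wiring with real edge weights. It computes the matrix $G$ whose entry $G_{ij}$ is the sum, over paths from input $j$ to output $i$, of the product of weights on the path.

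BDH uses two circuits with non-negative weights and $\ell=1$, and subtracts their outputs. Any node which relays a signal counts as hidden here. The two conventions are equivalent up to constants.

**Observation 1.** *An excitatory and an inhibitory circuit together form a circuit with the same total number of edges and the same hidden degrees. Conversely, a circuit with $\ell=1$ can be split into such a pair, at most doubling the number of edges and without increasing hidden degrees.*

*Proof.* For the first part, negate the output weights of the inhibitory circuit. For the second, write $G=UV^T$, split $U$ and $V$ into positive and negative parts, and group the four products by sign. ∎

**The last hidden layer.** Let $A_i$ be the set of in-neighbors of output $i$. Let $B_j$ be the set of nodes of the last hidden layer reachable from input $j$. Every circuit on the wiring has the form
$$G=UV^T,$$
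where row $i$ of $U$ is supported on $A_i$ and row $j$ of $V$ is supported on $B_j$. Put
$$R=\min_{t\in[n]}\Big\{\lceil n/t\rceil\,d\sum_i|A_i|+(t+d-1)\sum_j|B_j|\Big\}.\tag{1}$$

Fix a minimizing $t$, and partition the inputs into $\lceil n/t\rceil$ *blocks* of size at most $t$. For a block $J$ and an output $i$, define
$$b_J=\sum_{j\in J}|B_j|,\qquad p_{iJ}=\sum_{j\in J}|A_i\cap B_j| .$$
These count the entries of $V_J$ and of $V[J,A_i]$ which may be non-zero. Each node of $A_i\cap B_j$ lies on its own path from $j$ to $i$. Therefore
$$\sum_J\Big(\sum_i\big(p_{iJ}+d|A_i|\big)+(t+d-1)\,b_J\Big)\le P+R.\tag{2}$$

**Observation 2.** *Let a wiring have hidden degree at most $\Delta$, and let $m_0\le m$ be the number of edges incident to inputs or outputs. Then*
$$P\le\frac{m\Delta^\ell}{\ell+1},\qquad R\le m_0\Big(\sqrt{nd\,\Delta^{\ell-1}}+d\,\Delta^{\ell-1}\Big).$$

*Proof.* Each edge lies on at most $\Delta^\ell$ paths, and each path has $\ell+1$ edges. This gives the first bound.

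If $e$ edges leave the inputs, then $\sum_j|B_j|\le e\Delta^{\ell-1}$ and $\sum_i|A_i|=m_0-e$. Evaluate (1) at $t=\lceil\sqrt{nd/\Delta^{\ell-1}}\rceil$. Then $\lceil n/t\rceil d\le\sqrt{nd\Delta^{\ell-1}}+d$ and $t+d-1\le\sqrt{nd/\Delta^{\ell-1}}+d$, which gives the second bound. ∎

### 2.2 The path inequality

We use one standard fact about transcendence degree: a field generated over $\mathbb Q$ by $N$ elements contains at most $N$ algebraically independent elements.

**Claim 3 (path inequality).** *Let the parameters be generic. If the matrix computed by a circuit agrees with $M$ on $n'$ rows, then*
$$P+R\ge d\,n\,n'.$$
*In particular, a circuit with one hidden layer which computes $M$ satisfies*
$$P+(\sqrt{nd}+d)\,m\ge dn^2.\tag{3}$$

*Proof.* Let $I$ be the set of these $n'$ rows, and fix a block $J$. For $i\in I$, define
$$W_i=\{x\in\mathbb R^d:\ Y_Jx\text{ lies in the column space of }V[J,A_i]\},\qquad z_i=d-\dim W_i .$$
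Row $i$ of $G$, restricted to $J$, is a combination of the columns of $V[J,A_i]$. It equals $Y_Jx_i$, so $x_i\in W_i$.

*First count: the decoder.* Let $\mathbb L$ be the field generated by the entries of $Y$ and $V_J$. It has at most $nd+b_J$ generators. The space $W_i$ is the projection, to the first $d$ coordinates, of the kernel of the matrix $(Y_J\mid -V[J,A_i])$. This matrix has entries in $\mathbb L$, so $W_i$ has a basis in $\mathbb L^d$.

For every $i\in I$, adjoin to $\mathbb L$ the $d-z_i$ coefficients of $x_i$ in such a basis. The resulting field contains the $nd+n'd$ entries of $Y$ and $X_I$. Hence $nd+n'd\le nd+b_J+\sum_{i\in I}(d-z_i)$, that is,
$$\sum_{i\in I}z_i\le b_J.\tag{4}$$

*Second count: the encoder.* Fix $i\in I$ and put $z=z_i$. After permuting the $d$ coordinates, $W_i$ is the column space of a matrix $\binom{\mathrm{Id}}{Z}$, with $Z\in\mathbb R^{z\times(d-z)}$. Split $Y_J=(Y'\mid Y'')$ into its first $d-z$ and last $z$ columns. By the definition of $W_i$, there is a matrix $T\in\mathbb R^{|A_i|\times(d-z)}$ with
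$$Y'+Y''Z=V[J,A_i]\,T .$$
So all $|J|d$ entries of $Y_J$ lie in the field generated by the entries of $Y''$, $Z$, $T$ and $V[J,A_i]$. Counting generators,
$$|J|d\le|J|z+z(d-z)+|A_i|(d-z)+p_{iJ}.$$
Since $z$ is a non-negative integer, $z(d-z)\le z(d-1)$. Thus
$$|J|d\le p_{iJ}+d|A_i|+(t+d-1)\,z_i.\tag{5}$$

Sum (5) over $i\in I$ and apply (4). Then sum over blocks and apply (2). This gives $dnn'\le P+R$. Inequality (3) follows from Observation 2, whose bound on $R$ does not involve $\Delta$ when $\ell=1$. ∎

The proof examines a single circuit for a single matrix. Both the wiring and the weights may therefore depend on $D$ and $E$ in any way.

**Thresholds inside the circuit.** Only the block $z\mapsto(Mz)^+$ has to be reproduced, and only on positive inputs. This relaxation changes at most a constant in the bound, even if hidden nodes are allowed to threshold.

**Observation 3.** *Allow each node to add a bias and optionally apply ReLU. Suppose the network equals $z\mapsto(Mz)^+$ near a point $z_0$ for which $Mz_0$ has $n'$ positive coordinates. For generic parameters, $P+R\ge dnn'$.*

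*Proof.* On some open set arbitrarily close to $z_0$, every gate acts affinely, with slope $0$ or $1$. The Jacobian there is computed by a circuit on the same wiring. It agrees with $M$ on the $n'$ active rows, so Claim 3 applies. ∎

For Gaussian parameters and $z_0=\mathbf 1$, the number $n'$ has distribution $\mathrm{Bin}(n,1/2)$.

### 2.3 The optimal trade-off

Let $m_\ell(\Delta)$ be the least number of edges of a circuit computing $M$ with $\ell$ hidden layers and hidden degree at most $\Delta$.

**Claim 4 (edges against degree).** *For generic parameters and all integers $\ell,\Delta\ge1$,*
$$\frac{dn^2}{\Delta^\ell}\left(\frac1{\ell+1}+\sqrt{\frac{nd}{\Delta^{\ell+1}}}+\frac d\Delta\right)^{-1}\le\ m_\ell(\Delta)\ \le\ (\ell+1)\,d\,\Delta^\ell\Big\lceil\frac n{\Delta^\ell}\Big\rceil^2.\tag{6}$$
*For fixed $\ell$, this gives $m_\ell(\Delta)=\Theta(dn^2/\Delta^\ell)$ in the range*
$$(nd)^{1/(\ell+1)}\le\Delta\le n^{1/\ell}.\tag{7}$$
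*If moreover $nd=o(\Delta^{\ell+1})$ and $\Delta^\ell=o(n)$, then $m_\ell(\Delta)=(\ell+1+o(1))\,dn^2/\Delta^\ell$.*

*Proof.* The lower bound is Claim 3 combined with Observation 2.

For the upper bound we use a standard butterfly with $\Delta^\ell$ inputs and $\Delta^\ell$ outputs. Index each hidden layer by $[\Delta]^{\ell-1}$. Each node of the first hidden layer reads its own $\Delta$ inputs, and each node of the last feeds its own $\Delta$ outputs. Between hidden layers $r$ and $r+1$, join strings which agree outside position $r$. The butterfly has $(\ell+1)\Delta^\ell$ edges, and exactly one path from each input to each output.

Partition the neurons into groups of size at most $\Delta^\ell$. Take one butterfly for each input group, output group and coordinate $k\in[d]$. Give weight $Y_{jk}$ to the edge leaving input $j$, weight $X_{ik}$ to the edge entering output $i$, and weight $1$ to inner edges. This computes $M$. For $\ell=1$ it is the subdivision of Kosowski et al.

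The last two assertions follow from (6), because $d/\Delta\le nd/\Delta^{\ell+1}\le1$ in the range (7). ∎

The lower end of (7) is also the point at which it becomes impossible to bound all degrees at once, however many edges are used.

**Claim 5 (maximum degree).** *Let the parameters be generic and $d\le n^{1/\ell}$. Let $K$ be the least integer such that $M$ has a circuit with $\ell$ hidden layers in which all in-degrees and out-degrees, including those of neurons, are at most $K$. Then*
$$(nd/25)^{1/(\ell+1)}\le K\le2\big\lceil(nd)^{1/(\ell+1)}\big\rceil .$$

*Proof.* For the upper bound, use the construction above with $\Delta=\lceil(nd)^{1/(\ell+1)}\rceil\ge d$. Neurons have degree $d\lceil n/\Delta^\ell\rceil\le\Delta+d\le2\Delta$.

For the lower bound, put $q=K^{\ell+1}/(nd)$. We may assume $q\le1$. We have $P\le nK^{\ell+1}$ and $m_0\le2nK$, so Claim 3 and Observation 2 give
$$1\le q+2\sqrt q+2K^\ell/n .$$
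Since $d\le n^{1/\ell}$, we have $K^\ell/n\le q^{\ell/(\ell+1)}\le\sqrt q$. Hence $1\le5\sqrt q$. ∎

At the upper end of (7), preserving the parameter count with one hidden layer forces nearly all of the $d$ hubs to remain.

**Claim 6 (hubs are necessary).** *Let the parameters be generic and $\varepsilon>0$. Suppose a circuit with one hidden layer and at most $\beta nd$ edges computes $M$. Then at least*
$$\big(1-\varepsilon-2\beta\sqrt{d/n}\big)\,d$$
*of its hidden nodes have both in-degree and out-degree greater than $\varepsilon n/\beta$.*

*Proof.* By (3), $P\ge(1-2\beta\sqrt{d/n})\,dn^2$. A hidden node with degrees $a,b$ carries $ab$ paths. If $\min(a,b)\le\varepsilon n/\beta$, then $ab\le(\varepsilon n/\beta)(a+b)$. All such nodes together carry at most $\varepsilon dn^2$ paths. Each remaining node carries at most $n^2$. ∎

### 2.4 Comparison to other results on sparse factorization

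**Sums of sparse rank-one matrices.** For $\ell=1$, the least number of hidden nodes is the $(\Delta,\Delta)$-rank of Richard et al. (2014). They note that it is at least $n^2/\Delta^2$ for a matrix without zero entries. This covering argument and parameter counting give $m=\Omega(nd+n^2/\Delta)$, which to our knowledge was the best available lower bound. For $\sqrt{nd}\le\Delta\le n$, Claim 4 improves it by a factor of order $\min(d,n/\Delta)$.

A circuit with $s$ hidden nodes has $P\le s\Delta^2$ and $m\le2s\Delta$. So (3) and subdivision also determine the $(\Delta,\Delta)$-rank of a generic rank-$d$ matrix. It is $(1+o(1))dn^2/\Delta^2$ for $\sqrt{nd}\ll\Delta\ll n$.

**Tilings.** The same factorizations describe distributed computing, with hidden nodes as servers. Khalesi and Elia (2025) analyze tilings under a disjoint-support assumption. Le et al. (2021) solve fixed-support factorization by blockwise SVD when the rank-one supports are pairwise disjoint or identical. Namboodiri et al. (2026) allow overlaps and prove a converse for full-rank matrices, by counting degrees of freedom once. At rank $d$ that count gives only $\Omega(nd)$ edges. Claim 3 allows arbitrary overlaps and goes past this count.

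**Bounded-depth linear circuits.** Lower bounds on total size, such as those of Kumar and Volk (2019), do not restrict hidden degrees. Neither do the degree trade-offs of Ye (2026), which concern inputs and outputs. Without such a restriction, $M$ has a circuit of size $2nd$ and neuron degree $d$.

The ingredients of our proof have precedents in this area. Counting by transcendence degree is classical (Bürgisser et al., 1997), and partitions of the inputs into blocks are used in entropy bounds for depth two (Jukna, 2010). What we add is the coupling of two counts through the spaces $W_i$.

**Thin matrix products.** It is tempting to assume that an inner product of length $d$ must cost $d$ operations. For $d$ at most a small power of $n$, Alman and Vassilevska Williams (2026) retrieve any entry of $XY^T$ in polynomially fewer than $d$ operations, after preprocessing in time $n^2/d^{\Omega(1)}$. Inequality (3) rules out an analogous saving in paths for circuits with one hidden layer and $o(n\sqrt{nd})$ edges.

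## 3 Analysis: approximation and the value of rewiring

Algebraic independence says nothing about a circuit which is correct to within one percent. In this section the parameters are Gaussian, so that $\mathbb E\|M\|_F^2=dn^2$, and a constant relative error is allowed.

### 3.1 Trained weights on a fixed wiring

Suppose the wiring is chosen first, as in hardware or in a layer with a prescribed sparsity mask. Each unit of $P+R$ then accounts for at most $O(\log n)$ of the squared norm of $M$.

**Claim 7 (approximate path inequality).** *There is an absolute constant $C$ such that, for every fixed wiring and Gaussian parameters,*
$$\mathbb E\ \inf_G\|M-G\|_F^2\ \ge\ dn^2-C\,(P+R)\log n .$$
*The infimum is over all circuits on this wiring, with arbitrary real weights chosen after $D,E$ are drawn.*

*Proof.* See Appendix A.2. The two counts of Claim 3 become two bounds on maxima of Gaussian quadratic forms. ∎

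In the range (7), Observation 2 gives $P+R\le\frac52m\Delta^\ell$. A fixed wiring with expected squared error at most $dn^2/2$ therefore has $\Omega(dn^2/(\Delta^\ell\log n))$ edges.

### 3.2 Wiring adapted to the parameters

Subdivision groups neurons without regard to their parameters. A hidden node is more useful if it is attached to neurons whose vectors are unusually well aligned with one direction. We determine the gain among circuits which do not rely on large cancellations.

**Definition 2 (path energy).** The *path energy* of a circuit $G=UV^T$ with one hidden layer is
$$\Phi=\sum_{i,j,\alpha}U_{i\alpha}^2V_{j\alpha}^2 .$$

This is the square of the $\ell_2$ path norm of Neyshabur et al. (2015). If the hidden nodes are multiplied by independent gains of mean $1$ and variance $\sigma^2$, the expected squared Frobenius change in $G$ is $\sigma^2\Phi$. Subdivision has $\mathbb E\Phi=dn^2$.

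**Claim 8 (the gain from rewiring).** *Fix $\varepsilon,\gamma\in(0,1)$. Let the parameters be Gaussian, with $d/\log^3n\to\infty$ and $d\le\Delta\le n^{1-\gamma}$. Consider all circuits with one hidden layer and hidden degree at most $\Delta$ such that*
$$\|M-G\|_F^2\le\varepsilon\|M\|_F^2\qquad\text{and}\qquad\Phi\le2\|M\|_F^2 .$$
*For large $n$, with probability at least $0.9$, the least number of edges of such a circuit is*
$$\Theta\Big(\frac{dn^2}{\Delta\log^2n}\Big),$$
*with constants depending only on $\varepsilon$ and $\gamma$.*

*Proof.* See Appendix A.3. ∎

The construction thresholds random projections, as do the locality-sensitive filters of Becker et al. (2016) and the ternary features of Tiomoko Ali et al. (2021). The lower bound tests $M$ against its submatrices, following the description of the dual of the $(k,q)$-trace norm by Richard et al. (2014).

When also $\Delta\ge\sqrt{nd}$, Claims 7 and 8 separate the two kinds of wiring. With the same budget of $O(dn^2/(\Delta\log^2n))$ edges, an adapted wiring accounts for 99% of the squared norm of $M$. Every fixed wiring accounts, in expectation, for a fraction $O(1/\log n)$.

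## 4 Conclusions

### 4.1 Takeaways for model engineering

For generic parameters, exact computation and one hidden layer, the translation of Kosowski et al. cannot be improved by more than a constant factor at any degree they consider. Their largest model has $n=2^{20}$ and $d=2^8$. At these dimensions, (6) shows that capping the hidden degree at $2^{14}$ requires more than 21 times the $2nd$ edges of the hub circuit.

Extra depth does help, at the rate given by Claim 4. For fixed $\ell$ and $d=o(n^{1/\ell})$, keeping $O(nd)$ edges still requires hidden degree $\Omega(n^{1/\ell})$.

### 4.2 Implications for graph models of the brain

A shallow graph model cannot reproduce every BDH-GPU block while having both small degrees and $O(nd)$ edges. Our bounds concern generic or Gaussian parameters, and the action of the block on a full-dimensional set of inputs. Trained matrices, acting on the sparse activations they actually receive, may be cheaper. A shallow biological reading of BDH without hubs could draw on such structure, but it does not follow from low rank alone.

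### 4.3 Open questions

Two cases are not settled here. The first is the value of $m_\ell(\Delta)$ below the range (7), where neurons may have much larger degree than hidden nodes. The second is approximation at constant error when the wiring is adapted and the path energy is unrestricted.

## A Omitted formal claims and proofs

### A.1 Auxiliary claims

We use three published results.

- **Sign patterns** (Warren, 1968; Pollack and Roy, 1993). Any $N\ge1$ real polynomials of degree at most $k\ge1$ in $b\ge1$ variables realize at most $(CkN)^b$ sign patterns in $\{-,0,+\}^N$.
- **Gaussian matrices** (Davidson and Szarek, 2001). An $a\times b$ standard Gaussian matrix $F$ satisfies, for $u\ge0$,
$$\Pr\big[\|F\|>\sqrt a+\sqrt b+u\big]\le e^{-u^2/2}.\tag{8}$$
In particular, $\mathbb E\|F\|^2\le C(a+b)$.
- **Correlated Gaussians** (O'Donnell, 2014, Chapter 11). Let $g,g'$ be standard Gaussians with correlation $\rho$, and let $h$ be bounded. Then $\mathbb E\,h(g)h(g')=\sum_k c_k\rho^k$, where $c_k$ is the square of the $k$-th normalized Hermite coefficient of $h$. For $0\le\rho\le1$, hypercontractivity bounds this by $(\mathbb E|h(g)|^{1+\rho})^{2/(1+\rho)}$.

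**Claim 9 (maxima of quadratic forms).** *Let $g$ be a standard Gaussian vector, and let $\Gamma_1,\dots,\Gamma_N$ be positive semidefinite, with norms at most $\lambda>0$. Then*
$$\mathbb E\max_k g^T\Gamma_kg\le2\max_k\operatorname{tr}\Gamma_k+4\lambda\log N .$$

*Proof.* This is the usual exponential moment argument. If $\Gamma$ has eigenvalues $\mu_r\in[0,\lambda]$, then
$$\mathbb E\,e^{g^T\Gamma g/(4\lambda)}=\prod_r\Big(1-\frac{\mu_r}{2\lambda}\Big)^{-1/2}\le e^{\operatorname{tr}\Gamma/(2\lambda)},$$
because $-\frac12\log(1-u)\le u$ on $[0,\frac12]$. Bound the maximum of the exponentials by their sum, and apply Jensen's inequality. ∎

The next claim is what allows unbounded weights.

**Claim 10 (nets of column spaces).** *Let $F_1(\theta),\dots,F_r(\theta)$, with $r\le n$, be matrices with at most $n$ rows. Suppose each entry is either zero or a coordinate of $\theta\in\mathbb R^b$. Let $\Pi_i(\theta)$ be the orthogonal projection onto the column space of $F_i(\theta)$. There is a set $\mathcal T\subseteq\mathbb R^b$ with $\log|\mathcal T|\le Cb\log n$ such that every $\theta$ has some $\theta'\in\mathcal T$ with*
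$$\|\Pi_i(\theta)-\Pi_i(\theta')\|\le n^{-3}\quad\text{for all }i.$$

*Proof.* The case $b=0$ is trivial. Otherwise put
$$Q_i(\theta)=\mathrm{Id}-\big(\mathrm{Id}+F_i(\theta)F_i(\theta)^T\big)^{-1}.$$
By the singular value decomposition, $Q_i(k\theta)\to\Pi_i(\theta)$ as $k\to\infty$.

Each entry of $Q_i$ lies in $[-1,1]$. It has the form $f_1/f_0$, where $f_0=\det(\mathrm{Id}+F_iF_i^T)>0$, and $f_0,f_1$ are polynomials in $\theta$ of degree at most $2n$. Consider the polynomials $f_1-uf_0$, for all entries of all $Q_i$ and all $u\in n^{-4}\mathbb Z\cap[-1,1]$. There are at most $3n^7$ of them, so they realize at most $e^{Cb\log n}$ sign patterns. At two points with the same pattern, corresponding entries of the $Q_i$ differ by at most $n^{-4}$.

Label each $\theta$ by a pattern which occurs at $k\theta$ for infinitely many positive integers $k$. Passing to limits, two points with the same label have projections which differ by at most $n^{-4}$ in each entry, and hence by at most $n^{-3}$ in norm. Let $\mathcal T$ contain one point for each label used. ∎

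### A.2 Proof of Claim 7

If $P=0$, then $G=0$ and the claim holds. So assume $P\ge1$.

Use the blocks of Section 2.1, and fix a block $J$. Let $\theta\in\mathbb R^{b_J}$ list the entries of $V_J$ which may be non-zero. We let $\theta$ range over all of $\mathbb R^{b_J}$, which can only enlarge the class of circuits. Let $\Pi_i(\theta)$ be the projection onto the column space of $V[J,A_i]$. It has rank at most $|A_i|$, and depends on only $p_{iJ}$ coordinates of $\theta$.

Row $i$ of $G$, restricted to $J$, lies in that column space. Hence
$$\sum_{j\in J}(M_{ij}-G_{ij})^2\ge\|Y_Jx_i\|^2-\|\Pi_i(\theta)Y_Jx_i\|^2 .$$
Let $\mathcal T$ be the net of Claim 10 for all $n$ projections together. It depends only on the wiring and on $J$. Put
$$S_J=\max_{\theta\in\mathcal T}\sum_i\|\Pi_i(\theta)Y_Jx_i\|^2 .$$
Summing over outputs and blocks, every circuit on the wiring satisfies
$$\|M-G\|_F^2\ge(1-n^{-3})\|M\|_F^2-\sum_JS_J.\tag{9}$$

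*First maximum: the decoder.* Condition on $Y$. For each $\theta\in\mathcal T$, the sum in $S_J$ is a quadratic form in the Gaussian vector $(x_1,\dots,x_n)$. Its matrix is block diagonal with blocks $Y_J^T\Pi_i(\theta)Y_J$, so its norm is at most $\|Y_J\|^2$. Claim 9 gives
$$\mathbb E_XS_J\le2\sum_i\max_{\theta\in\mathcal T}\|\Pi_i(\theta)Y_J\|_F^2+C\|Y_J\|^2\,b_J\log n.\tag{10}$$

*Second maximum: the encoder.* Fix $i$, and apply Claim 10 to $\Pi_i$ alone, as a function of its $p_{iJ}$ coordinates. This gives a net $\mathcal T_i$ with $\log|\mathcal T_i|\le Cp_{iJ}\log n$. Replacing $\mathcal T$ by $\mathcal T_i$ lowers the $i$-th maximum in (10) by at most $n^{-3}\|Y_J\|_F^2$.

Each $\|\Pi_iY_J\|_F^2$ is a quadratic form in the entries of $Y_J$, with norm at most $1$ and trace at most $d|A_i|$. By Claim 9,
$$\mathbb E\max_{\theta\in\mathcal T}\|\Pi_i(\theta)Y_J\|_F^2\le2d|A_i|+Cp_{iJ}\log n+n^{-3}|J|d.\tag{11}$$

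Finally, $\mathbb E\|Y_J\|^2\le C(t+d-1)$. Substitute this and (11) into (10), sum over blocks, and use (2):
$$\sum_J\mathbb ES_J\le C(P+R)\log n+2 .$$
Take expectations in (9), noting that $n^{-3}\mathbb E\|M\|_F^2\le1$. Since $P\ge1$, the additive constants are absorbed into $C$. ∎

### A.3 Proof of Claim 8

Constants here may depend on $\varepsilon$ and $\gamma$. Conditioning on $Y$ gives
$$\operatorname{Var}\|M\|_F^2=2n\,\mathbb E\|Y^TY\|_F^2+n^2\operatorname{Var}\|Y\|_F^2=2n^2d(n+d+1)+2n^3d .$$
By Chebyshev's inequality, with probability $1-o(1)$,
$$\|M\|_F^2\ge dn^2/2.\tag{12}$$

**Lower bound.** We first show that, with probability $1-o(1)$, all non-empty sets $I,J\subseteq[n]$, of sizes $a$ and $b$, satisfy
$$\|M[I,J]\|^2\le C\big(ab\log^2n+d(a+b)\log n\big).\tag{13}$$
By symmetry, take $a\ge b$. Let the columns of $Q_J$ be an orthonormal basis of the row space of $Y_J$. Then $\|M[I,J]\|\le\|X_IQ_J\|\,\|Y_J\|$.

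Given $Y$, the matrix $X_IQ_J$ is standard Gaussian, with $a$ rows and at most $b$ columns. Apply (8) with $u^2=10a\log n$. There are at most $an^{2a}$ pairs $(I,J)$ for each $a$, so a union bound gives $\|X_IQ_J\|^2\le Ca\log n$ for all pairs. Likewise, (8) with $u^2=10b\log n$ gives $\|Y_J\|^2\le C(d+b\log n)$ for all $J$. This proves (13).

Now take any circuit as in the claim. Let hidden node $\alpha$ have out-neighbors $I_\alpha$, in-neighbors $J_\alpha$, and weight vectors $u_\alpha,v_\alpha$. Then $G=\sum_\alpha u_\alpha v_\alpha^T$ and $\Phi=\sum_\alpha\|u_\alpha\|^2\|v_\alpha\|^2$. The error bound and the Cauchy–Schwarz inequality give
$$(1-\sqrt\varepsilon)\|M\|_F^2\le\langle M,G\rangle=\sum_\alpha u_\alpha^TMv_\alpha\le\sqrt\Phi\,\Big(\sum_\alpha\|M[I_\alpha,J_\alpha]\|^2\Big)^{1/2}.$$
By (13), the last sum is at most $C(P\log^2n+dm\log n)\le Cm\Delta\log^2n$, using $P\le m\Delta/2$ and $d\le\Delta$. Since $\Phi\le2\|M\|_F^2$, we obtain $\|M\|_F^2\le Cm\Delta\log^2n$. Together with (12), this is the lower bound.

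**Construction.** Put $p=\Delta/(2n)$, so that $1/n\le p\le n^{-\gamma}$ for large $n$. Choose $\tau$ with $\Pr[|g|>\tau]=p$ for a standard Gaussian $g$. Then $\tau^2=\Theta(\log n)$. Let
$$h(u)=\operatorname{sign}(u)\,\mathbf 1[|u|>\tau],\qquad\kappa(\rho)=\mathbb E\,h(g)h(g')=\sum_{k\text{ odd}}c_k\rho^k ,$$
where $g,g'$ have correlation $\rho$. We have $\kappa(1)=p$ and $c_1=(\mathbb E\,g\,h(g))^2\ge\tau^2p^2$.

Let $\delta=\varepsilon/100$ and $s=\lceil d/(\delta p^2\tau^4)\rceil$. Draw $w_1,\dots,w_s$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define
$$U_{i\alpha}=\frac d{s\,c_1}\,h(\langle w_\alpha,x_i\rangle),\qquad V_{j\alpha}=h(\langle w_\alpha,y_j\rangle),$$
and keep only the edges of non-zero weight.

*Degrees and edges.* Each in-degree and out-degree of a hidden node is binomial with mean $\Delta/2$. It exceeds $\Delta$ with probability at most $e^{-\Delta/6}$. Since $s=O(n^3)$ and $\Delta/\log n\to\infty$, all hidden degrees are at most $\Delta$ with probability $1-o(1)$. In that case
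$$m\le2s\Delta=O\big(dn^2/(\Delta\log^2n)\big).$$

*The kernel is nearly linear.* Hypercontractivity at $\rho_0=1/\log n$ gives
$$\kappa(\rho_0)\le p^{2/(1+\rho_0)}\le p^{2-2\rho_0}\le e^2p^2 .$$
All $c_k$ are non-negative, so for $|\rho|\le\rho_0$,
$$|\kappa(\rho)|\le c_1|\rho|+(|\rho|/\rho_0)^3e^2p^2\le c_1|\rho|\,\big(1+C\rho^2\log^2n\big).$$
Let $\rho=\langle w_1,w_2\rangle$, so that $\mathbb E\rho^2=1/d$. By Hoeffding's inequality, except with probability $2n^{-10}$, we have $\rho^2\le20\log n/d=o(1/\log^2n)$. Also $|\kappa|\le1$ everywhere, and $c_1^2/d\ge n^{-5}$ for large $n$. Hence
$$\mathbb E\,\kappa(\rho)^2\le(1+o(1))\,c_1^2/d.\tag{14}$$

*Error and energy.* For a unit vector $w$ and a standard Gaussian vector $x$, we have $\mathbb E[x\,h(\langle w,x\rangle)]=\sqrt{c_1}\,w$. As $x_i$ and $y_j$ are independent, this gives $\mathbb E\,G_{ij}M_{ij}=d$. Expanding the square and using (14),
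$$\mathbb E\,G_{ij}^2=\frac{d^2}{s^2c_1^2}\Big(sp^2+s(s-1)\,\mathbb E\,\kappa(\rho)^2\Big)\le\delta d+(1+o(1))\,d .$$
Since $\mathbb EM_{ij}^2=d$, we obtain
$$\mathbb E\|M-G\|_F^2\le(\delta+o(1))\,dn^2,\qquad\mathbb E\Phi=\frac{n^2d^2p^2}{s\,c_1^2}\le\delta\,dn^2 .$$
By Markov's inequality, with probability at least $0.97-o(1)$, both $\|M-G\|_F^2\le\varepsilon dn^2/2$ and $\Phi\le dn^2$ hold. On the event (12), these imply the two conditions of the claim.

All the events above hold together with probability at least $0.97-o(1)$ over $X$, $Y$ and the $w_\alpha$. So for large $n$, with probability at least $0.9$ over $X$ and $Y$, the lower bound holds and a circuit matching it exists. ∎
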